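\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof of Existence and Uniqueness for\\
Two Mean Field Models of Carbon Emissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
A carbon tax forces electricity producers to weigh the continued use of fossil fuels against a one-time investment in renewable capacity. Carmona, Dayan{\i}kl{\i} and Lauri\`ere modeled this choice as a mean field game and as a mean field control problem. Their main theorem states that each problem has a unique solution when the investment cost is convex and its derivative has a bounded, continuous inverse. We give a short proof that treats both problems at once. It consists of expanding a square, applying the Riesz representation theorem, and solving one scalar equation. The proof also covers every continuous convex investment cost on a closed interval. Separately, we characterize the solutions by a forward-backward system. This system contains a term that is missing from the arXiv version of the original paper, and we show by an example that the term is needed.
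\end{abstract}

\section{Introduction}
\label{sec:intro}

Taxing carbon is meant to move electricity production toward wind and solar power. To predict whether a given tax will do so, one has to account for the fact that all the producers sell in the same market, so that the choices of each one affect the price received by the others. Carmona, Dayan{\i}kl{\i} and Lauri\`ere \cite{CDL} proposed a mean field model of this situation. Each producer buys renewable capacity once, at the start of the period, and then adjusts the use of fossil fuels continuously. The producers either compete, which leads to a Mean Field Game (MFG), or follow a social planner, which leads to a Mean Field Control (MFC) problem.

The main theorem of that paper \cite[Theorems 3.3 and 3.5]{CDL} says that each problem has a solution, and that its mean production flow is unique.\footnote{Statement numbers and comments refer to the arXiv version of \cite{CDL}. We have not compared it with the journal version.} The hypothesis is that the investment cost is convex and that its derivative has a bounded, continuous and monotone inverse. The proof first converts the problem into a system of ten forward-backward stochastic differential equations (FBSDE). It then freezes the investment and shows that the solution depends continuously on it, using bounds for a matrix Riccati equation and a stability theorem for FBSDEs, in order to apply Brouwer's theorem. Uniqueness requires a separate monotonicity argument and, for the planner, an auxiliary game. We know of no other proof for this model.

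Here we work with the strategies themselves. Both problems are governed by a functional that is the sum of a squared norm, an affine term and the investment cost. By the Riesz representation theorem, the best fuel strategy for this functional is an \emph{affine} function of the investment. Continuous dependence therefore needs no proof, and what remains is one equation in one real unknown. Its solution satisfies an inequality from which existence and uniqueness are read off together. The argument uses no adjoint process, Riccati equation, stability estimate or weak compactness. It gives uniqueness of the strategy as well as of the flow. It also applies to any continuous convex cost on a closed interval, for example a linear one.

The FBSDE characterization \cite[Theorems 3.1 and 3.4]{CDL} is not needed for this proof, but it is of independent interest and we establish it too, for convex investment costs. We prove it in a corrected form, because the printed form is false in general. The investment multiplies the volatility of production, and the resulting term is absent from the printed optimality condition.

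MFGs were introduced in \cite{HMC,LL}, and the ideas we combine are well known. Lasry and Lions \cite[Section 2.6]{LL} observed that some equilibria solve an auxiliary control problem. This is the mean field form of a potential game \cite{MS}; see \cite{LZZ,HS} for general results and \cite{Graber24} for a survey. Treating a linear-quadratic cost as a quadratic functional on a Hilbert space of controls is classical \cite[Chapter 6]{YZ}, and our main inequality is a special case of the one satisfied by Moreau's proximal points \cite{Moreau}. The closest work in method is that of Graber \cite{Graber16}, who solves a linear-quadratic game of resource production through a control problem in which the price interaction is halved, as we do. His controls are unconstrained processes with a quadratic cost, and he uses weak lower semicontinuity for existence and FBSDEs for optimality. Our contribution is to bring the one-time investment into this framework, and to replace those steps by a direct computation.

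Other methods have been used for related models. A multi-population model of carbon regulation is solved in \cite{DL} by a contraction argument for short horizons. A game of renewable capacity development is solved in \cite{CW} through an FBSDE. For linear-quadratic games with Volterra dynamics, \cite{FMP} reaches arbitrary horizons by means of the Fredholm alternative and an energy identity.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the results. Section~\ref{sec:hilbert} rewrites the cost, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}. For existence and uniqueness, it is enough to read Section~\ref{sec:hilbert} and the proof of Theorem~\ref{thm:main}.

\section{Mean Field Model for the Producers}
\label{sec:model}

\subsection{Dynamics and Cost}

The state of the representative producer of \cite{CDL} consists of the production $Q_t$, the irradiance $S_t$, the emission rate $E_t$, the cumulative pollution $P_t$ and the fuel use $\tilde N_t$. The controls are a process $N$, which is the rate of change of fuel use, and a number $R_e$, which is the renewable investment. On $[0,T]$,
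\begin{equation}
\label{eq:dynamics}
\begin{aligned}
dQ_t&=\kappa_1N_t\,dt+\kappa_2R_e\big(\alpha\cos(\alpha t)\,dt+dS_t\big),\\
dS_t&=(\theta-S_t)\,dt+\sigma_0\,d\check W_t,
 & dE_t&=\delta N_t\,dt+\sigma_1\,dW_t,\\
dP_t&=E_t\,dt, & d\tilde N_t&=N_t\,dt,
\end{aligned}
\end{equation}
where $B=(\check W,W)$ is a standard two-dimensional Wiener process. The initial state is given, square integrable and independent of $B$, with $\EE[S_0]=\theta$. We denote by $(\cF_t)$ the augmented filtration generated by the initial state and $B$.

When the mean production of the population is a function $m\in L^2(0,T)$, the strategy $u=(N,R_e)$ costs
\begin{multline}
\label{eq:cost}
C(u;m)=\EE\Big[\int_0^T\Big[
\underbracket{c_1|N_t|^2}_{\text{ramping}}
+\underbracket{p_1\tilde N_t}_{\text{fuel}}
+\underbracket{c_2|Q_t-D_t|^2}_{\text{demand mismatch}}\\
-\underbracket{c_3\big(\rho_0+\rho_1(D_t-m_t)\big)Q_t}_{\text{revenue}}\Big]dt
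+\underbracket{\tau|P_T|^2}_{\text{carbon tax}}\Big]
+\underbracket{p(R_e)}_{\text{investment}}.
\end{multline}
The demand $D\in L^2(0,T)$ is deterministic. The constants $c_2$, $\tau$ and $\delta$ are nonnegative, and all the others are positive.

Throughout, the investment cost $p:I\to\RR$ is \emph{convex}, and its domain $I\subset\RR_+$ is a nonempty interval. For instance, the experiments of \cite{CDL} use
\begin{equation}
\label{eq:example}
I=[0,R_e^{\max}],\qquad p(R)=p_2R-p_3\sqrt{R(R_e^{\max}-R)}+\epsilon,
\end{equation}
with positive constants. For a convex function, $p'(R)=y$ implies that $R$ minimizes $r\mapsto p(r)-yr$ over $I$. We write $(p')^{-1}(y)$ for this minimizer whenever it exists and is unique. This agrees with the usual inverse when $p'$ is one-to-one and takes the value $y$.

\subsection{Equilibrium Notions}

Let $\HH$ be the Hilbert space of real progressively measurable processes with $\EE\int_0^T|N_t|^2dt<\infty$, identified when they agree $dt\otimes d\mathbb P$-almost everywhere. A strategy $u=(N,R_e)$ is \emph{admissible} if it belongs to $\HH\times I$. Its mean field flow is $\bar Q_t(u)=\EE[Q_t]$. As in \cite{CDL}, admissibility places no sign constraint on the state.

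\begin{definition}[MFG Nash equilibrium]
An admissible strategy $\hat u$ is a Nash equilibrium if $C(v;\bar Q(\hat u))\ge C(\hat u;\bar Q(\hat u))$ for all admissible $v$.
\end{definition}

\begin{definition}[MFC optimum]
An admissible strategy $\hat u$ is an MFC optimum if $C(v;\bar Q(v))\ge C(\hat u;\bar Q(\hat u))$ for all admissible $v$.
\end{definition}

\section{Main Theoretical Results}
\label{sec:results}

We use an index $k$, equal to $1$ for the game and to $2$ for the control problem. To an admissible strategy $u=(N,R_e)$ we attach the backward equations of \cite{CDL}:
\begin{equation}
\label{eq:bsde}
\begin{aligned}
dY^1_t&=-F_t\,dt+Z^1_t\cdot dB_t, & Y^1_T&=0,\\
dY^2_t&=(\kappa_2R_eY^1_t+Y^2_t)\,dt+Z^2_t\cdot dB_t,\qquad & Y^2_T&=0,\\
dY^3_t&=-Y^4_t\,dt+Z^3_t\cdot dB_t, & Y^3_T&=0,\\
dY^4_t&=Z^4_t\cdot dB_t, & Y^4_T&=2\tau P_T,\\
dY^5_t&=-p_1\,dt+Z^5_t\cdot dB_t, & Y^5_T&=0,
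\end{aligned}
\end{equation}
where $F_t=2c_2(Q_t-D_t)-c_3\big(\rho_0+\rho_1(D_t-k\bar Q_t(u))\big)$. A solution consists of continuous adapted processes $Y^i$ with $\EE\sup_t|Y^i_t|^2<\infty$, and of $Z^i=(Z^{i,1},Z^{i,2})\in\HH\times\HH$. For each $u$ there is exactly one solution, displayed in \eqref{eq:adjoints} below. We set
\begin{equation}
\label{eq:Gamma}
\Gamma=\kappa_2\,\EE\int_0^T\Big[Y^1_t\big(\alpha\cos(\alpha t)+\theta-S_t\big)+\sigma_0Z^{1,1}_t\Big]dt.
\end{equation}

\begin{theorem}
\label{thm:fbsde}
Let $p$ be convex. An admissible strategy $(N,R_e)$ is a Nash equilibrium (resp.\ an MFC optimum) if and only if the solution of \eqref{eq:bsde} with $k=1$ (resp.\ $k=2$) satisfies
\begin{equation}
\label{eq:opt}
N=-\frac{\kappa_1Y^1+\delta Y^3+Y^5}{2c_1}
\qquad\text{and}\qquad
R_e\in\argmin_{R\in I}\big\{p(R)+\Gamma R\big\}.
\end{equation}
The second condition reads $R_e=(p')^{-1}(-\Gamma)$ whenever this inverse is defined.
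\end{theorem}

\begin{condition}
\label{cond:p}
The function $p$ is convex, and at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $(p')^{-1}$ is a continuous map from $\RR$ to a bounded interval $[0,R_e^{\max}]$;
\item $I$ is closed and $p$ is continuous on $I$.
\end{enumerate}
\end{condition}

\begin{theorem}
\label{thm:main}
Under Condition~\ref{cond:p}, for every $T>0$, there is exactly one Nash equilibrium and exactly one MFC optimum. In particular, each problem has a unique mean field flow $\bar Q$.
\end{theorem}

\begin{remark}
Condition 3.2 of \cite{CDL} implies case (a), so Theorem~\ref{thm:main} contains Theorems 3.3 and 3.5 of that paper. Case (b) allows a linear cost on $\RR_+$. It also allows $I=\{R_e\}$, which gives Theorems 4.2 and 4.4 of \cite{CDL} without the assumption that $T$ is small. Together, our two theorems show that under Condition~\ref{cond:p} the FBSDE \eqref{eq:dynamics}, \eqref{eq:bsde}, \eqref{eq:opt} has a unique solution.
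\end{remark}

Theorem~\ref{thm:fbsde} differs from \cite[Theorems 3.1 and 3.4]{CDL} in two ways. The drift of $\tilde N$ in the FBSDE printed there has the wrong sign, a misprint that affects no other equation. More importantly, the formula for $R_e$ omits the term $\sigma_0Z^{1,1}$ of \eqref{eq:Gamma}. This is the usual contribution of a controlled volatility to the stochastic maximum principle \cite[Chapter 3]{YZ}, and it cannot be dropped.

\begin{proposition}
\label{prop:term}
Let $\tau=0$, $c_2>0$, and let $p$ be given by \eqref{eq:example}. At the Nash equilibrium, and at the MFC optimum, $\EE\int_0^TZ^{1,1}_t\,dt>0$, and the equality $R_e=(p')^{-1}(-\Gamma)$ fails if $\sigma_0Z^{1,1}$ is deleted from \eqref{eq:Gamma}.
\end{proposition}

The algorithms of \cite{CDL} minimize over $R_e$ directly and do not use this formula.

\section{Hilbert Space Approach}
\label{sec:hilbert}

\subsection{One Functional for Both Problems}

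Put $\gamma=c_3\rho_1>0$. By \eqref{eq:cost}, $C(u;m)=C(u;0)+\gamma\int_0^Tm_t\bar Q_t(u)\,dt$. For $k\in\{1,2\}$, define
\[
J_k(u)=C(u;0)+\frac{k\gamma}{2}\int_0^T|\bar Q_t(u)|^2dt.
\]
Thus $J_2(u)=C(u;\bar Q(u))$ is the planner's cost, and $J_1$ is the potential of the game. Since $y^2-x^2=2x(y-x)+(y-x)^2$, all admissible $u$ and $v$ satisfy
\begin{equation}
\label{eq:potential}
J_k(v)-J_k(u)=C\big(v;k\bar Q(u)\big)-C\big(u;k\bar Q(u)\big)
+\frac{k\gamma}{2}\int_0^T|\bar Q_t(v)-\bar Q_t(u)|^2dt.
\end{equation}

\subsection{The Quadratic Part of the Cost}

Let $G_t=\kappa_2(\sin(\alpha t)+S_t-S_0)$, a process that does not depend on the strategy. For $u=(N,R)\in\HH\times\RR$, put
\[
q^u_t=\kappa_1\int_0^tN_s\,ds+RG_t,\qquad
\pi^u=\delta\int_0^T(T-t)N_t\,dt.
\]
Integrating \eqref{eq:dynamics} gives
\begin{equation}
\label{eq:affine}
Q_t=Q_0+q^u_t,\qquad
P_T=P_0+TE_0+\sigma_1\int_0^TW_t\,dt+\pi^u,\qquad
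\tilde N_t=\tilde N_0+\int_0^tN_s\,ds.
\end{equation}
By the Cauchy--Schwarz inequality, $Q,\tilde N\in\HH$ and $P_T\in L^2(\Omega)$ are continuous affine functions of $u$. Substituting them in the cost, we obtain
\begin{equation}
\label{eq:quadratic}
J_k(u)=\|u\|_k^2+\ell_k(u)+p(R)+\text{constant},
\end{equation}
where $\ell_k$ is a continuous linear form on $\HH\times\RR$ and
\begin{equation}
\label{eq:norm}
\|u\|_k^2=\EE\Big[\int_0^T\big(c_1|N_t|^2+c_2|q^u_t|^2\big)dt+\tau|\pi^u|^2\Big]
+\frac{k\gamma}{2}\int_0^T\big|\EE[q^u_t]\big|^2dt.
\end{equation}
We also use the notation \eqref{eq:norm} with $k=0$. The last term of \eqref{eq:potential} is then $\|v-u\|_k^2-\|v-u\|_0^2$.

For $k\in\{1,2\}$, the continuous quadratic form \eqref{eq:norm} comes from an inner product $\langle\cdot,\cdot\rangle_k$. Indeed, $\|u\|_k=0$ forces $N=0$, then $R\kappa_2\sin(\alpha t)\equiv0$, and so $R=0$. We identify $\HH$ with $\HH\times\{0\}$. Because $c_1>0$, the norm $\|\cdot\|_k$ is equivalent on $\HH$ to the usual one, so $(\HH,\langle\cdot,\cdot\rangle_k)$ is a Hilbert space.

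\section{Conclusion}
\label{sec:conclusion}

In the model of \cite{CDL}, competition and cooperation lead to the same minimization problem up to a factor $2$ in one term. The investment multiplies only an uncontrolled process, so the state is affine in the two controls jointly. For this reason the time independent control adds just one scalar equation to a quadratic problem. Our proof depends on this affine structure and on the linearity of the price. It concerns the producers' response to a given tax $\tau$ and penalty $c_2$, and we have not studied how a regulator should choose them.

\appendix

\section{Proofs of Theorems}
\label{sec:proofs}

The proofs of the two theorems are independent of each other.

\begin{proof}[Proof of Theorem~\ref{thm:fbsde}]
Fix $k\in\{1,2\}$ and an admissible $u=(N,R_e)$. Taking conditional expectations in \eqref{eq:bsde}, after multiplying $Y^2_t$ by $e^{-t}$, shows that a solution must satisfy
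\begin{equation}
\label{eq:adjoints}
\begin{gathered}
Y^1_t=\EE\Big[\int_t^TF_s\,ds\,\Big|\,\cF_t\Big],\qquad
Y^2_t=-\kappa_2R_e\,\EE\Big[\int_t^Te^{t-s}Y^1_s\,ds\,\Big|\,\cF_t\Big],\\
Y^4_t=2\tau\,\EE[P_T\,|\,\cF_t],\qquad Y^3_t=(T-t)Y^4_t,\qquad Y^5_t=p_1(T-t).
\end{gathered}
\end{equation}
Conversely, by martingale representation and Doob's inequality, these formulas define a solution and determine the $Z^i$.

We have $dG_t=\kappa_2(\alpha\cos(\alpha t)+\theta-S_t)\,dt+\kappa_2\sigma_0\,d\check W_t$ and $G_0=Y^1_T=0$. It\^o's product rule therefore gives
\begin{equation}
\label{eq:ito}
0=\EE[Y^1_TG_T]=\Gamma-\EE\int_0^TF_tG_t\,dt.
\end{equation}
The term $\sigma_0Z^{1,1}$ in $\Gamma$ comes from the covariation of $Y^1$ and $G$. The stochastic integrals have mean zero because $\sup_t|Y^1_t|$ and $\sup_t|G_t|$ are square integrable and $Z^1\in\HH\times\HH$.

Let $h=(n,r)$ be such that $u+h$ is admissible. Expanding \eqref{eq:cost} with the help of \eqref{eq:affine},
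\begin{equation}
\label{eq:expansion}
C\big(u+h;k\bar Q(u)\big)-C\big(u;k\bar Q(u)\big)=L(h)+p(R_e+r)-p(R_e)+\|h\|_0^2,
\end{equation}
where
\begin{align*}
L(h)&=\EE\Big[\int_0^T\Big(2c_1N_tn_t+p_1\int_0^tn_s\,ds+F_tq^h_t\Big)dt+2\tau P_T\pi^h\Big]\\
&=\EE\int_0^T\big(2c_1N_t+\kappa_1Y^1_t+\delta Y^3_t+Y^5_t\big)n_t\,dt+\Gamma r.
\end{align*}
The second equality follows from Fubini's theorem, \eqref{eq:adjoints} and \eqref{eq:ito}. By \eqref{eq:potential}, $J_k(u+h)-J_k(u)$ equals the right-hand side of \eqref{eq:expansion} with $\|h\|_k^2$ in place of $\|h\|_0^2$.

It follows that $u$ is a Nash equilibrium ($k=1$), or an MFC optimum ($k=2$), if and only if
\begin{equation}
\label{eq:vi}
L(h)+p(R_e+r)-p(R_e)\ge0\qquad\text{whenever $u+h$ is admissible.}
\end{equation}
Sufficiency holds because the quadratic remainder is nonnegative. For necessity, replace $h$ by $\varepsilon h$ with $0<\varepsilon<1$, use $p(R_e+\varepsilon r)-p(R_e)\le\varepsilon\,(p(R_e+r)-p(R_e))$, divide by $\varepsilon$ and let $\varepsilon\to0$. Since $n$ ranges over $\HH$ and, independently, $R_e+r$ ranges over $I$, \eqref{eq:vi} is equivalent to \eqref{eq:opt}.
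\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k\in\{1,2\}$.

\medskip\noindent{\bf Step 1: the fuel strategy.}
By the Riesz representation theorem in $(\HH,\langle\cdot,\cdot\rangle_k)$, the continuous linear forms $-\frac12\ell_k$ and $-\langle(0,1),\cdot\rangle_k$ are represented by some $N^0,N^1\in\HH$. Put $u^0=(N^0,0)$ and $w=(N^1,1)$, so that
\[
2\langle u^0,h\rangle_k+\ell_k(h)=0
\quad\text{and}\quad
\langle w,h\rangle_k=0
\qquad\text{for all }h\in\HH.
\]
Let $a=2\|w\|_k^2>0$ and $b=\ell_k(w)$. For a number $\hat R\in I$ to be chosen, consider the admissible strategy
\[
\hat u=u^0+\hat Rw=(N^0+\hat RN^1,\hat R).
\]
The linear form $2\langle\hat u,\cdot\rangle_k+\ell_k$ vanishes on $\HH$ and equals $a\hat R+b$ at $w$. Its value at any $(n,r)$ is therefore $(a\hat R+b)r$. Expanding the square in \eqref{eq:quadratic}, we get, for all admissible $v=(N,R)$,
\begin{equation}
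\label{eq:square}
J_k(v)-J_k(\hat u)=\|v-\hat u\|_k^2+\Big[p(R)-p(\hat R)+(a\hat R+b)(R-\hat R)\Big].
\end{equation}

\medskip\noindent{\bf Step 2: the investment.}
We choose $\hat R$ so that the bracket is nonnegative for all $R\in I$.

In case (a), the continuous function $R\mapsto R-(p')^{-1}(-aR-b)$ is nonpositive at $0$ and nonnegative at $R_e^{\max}$. Hence there is a solution of
\[
\hat R=(p')^{-1}(-a\hat R-b).
\]
This equation says that $\hat R$ lies in $I$ and minimizes $R\mapsto p(R)+(a\hat R+b)R$, as required.

In case (b), let $\hat R$ minimize $\frac a2R^2+bR+p(R)$ over the closed set $I$. A minimizer exists because $a>0$ and $p$ is continuous and bounded below by an affine function. Comparing $\hat R$ with $\hat R+\varepsilon(R-\hat R)$ and using the convexity of $p$, we see that the bracket is at least $-\frac a2\varepsilon(R-\hat R)^2$ for every $\varepsilon\in(0,1)$. It is thus nonnegative.

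In both cases,
\begin{equation}
\label{eq:growth}
J_k(v)-J_k(\hat u)\ge\|v-\hat u\|_k^2\qquad\text{for all admissible }v.
\end{equation}

\medskip\noindent{\bf Step 3: conclusion.}
By \eqref{eq:growth}, $\hat u$ is the unique minimizer of $J_k$. For $k=2$, this is the assertion about the MFC optimum. For $k=1$, \eqref{eq:potential} and \eqref{eq:growth} give
\[
C\big(v;\bar Q(\hat u)\big)-C\big(\hat u;\bar Q(\hat u)\big)\ge\|v-\hat u\|_0^2\ge0,
\]
so $\hat u$ is a Nash equilibrium. Conversely, if $u$ is any Nash equilibrium, the right-hand side of \eqref{eq:potential} with $k=1$ is nonnegative for all admissible $v$. Then $u$ minimizes $J_1$, and so $u=\hat u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:term}]
Let $(N,R_e)$ be either of the solutions given by Theorem~\ref{thm:main}. It satisfies \eqref{eq:opt}. The derivative of \eqref{eq:example} is an increasing bijection from $(0,R_e^{\max})$ onto $\RR$. Hence $R_e>0$ and $(p')^{-1}$ is one-to-one, and it is enough to show that $Z^{1,1}>0$ almost everywhere.

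Set $\beta=\kappa_1^2/(2c_1)$, $y_t=Y^1_t-\EE[Y^1_t]$ and $x_t=Q_t-\EE[Q_t]-\kappa_2R_e(S_t-\theta)$. Since $\tau=0$, we have $Y^3=0$. As $Y^5$ is deterministic, \eqref{eq:dynamics}, \eqref{eq:bsde} and \eqref{eq:opt} yield
\[
dx_t=-\beta y_t\,dt,\qquad
dy_t=-2c_2\big(x_t+\kappa_2R_e(S_t-\theta)\big)dt+Z^1_t\cdot dB_t.
\]
The deterministic functions
\[
f_t=\sqrt{2c_2/\beta}\,\tanh\big(\sqrt{2c_2\beta}\,(T-t)\big),\qquad
g_t=2c_2\kappa_2R_e\int_t^Te^{-\int_t^s(1+\beta f_r)\,dr}\,ds
\]
vanish at $T$ and satisfy $f'=\beta f^2-2c_2$ and $g'=(1+\beta f)g-2c_2\kappa_2R_e$. Consequently, $\xi_t=y_t-f_tx_t-g_t(S_t-\theta)$ solves
\[
d\xi_t=\beta f_t\xi_t\,dt+(Z^{1,1}_t-\sigma_0g_t)\,d\check W_t+Z^{1,2}_t\,dW_t,\qquad\xi_T=0.
\]
The process $e^{-\beta\int_0^tf_s\,ds}\xi_t$ is then a square integrable martingale with terminal value zero, so it vanishes identically. Therefore $Z^{1,1}=\sigma_0g$ almost everywhere, and $g_t>0$ for $t<T$.
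\end{proof}

\end{document}
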